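# A short proof of the privacy theorem for instance-based Laplace noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canard and Olivier gave two conditions under which a Laplace mechanism with data-dependent noise is (ϵ, δ)-differentially private *in distribution*, and hence (ϵ, δ)-differentially private. We prove their theorem, with the same hypotheses and constants, for all ϵ > 0 and δ ≤ 1/e by one chain of inequalities with no case distinction. The inequality ln u ≤ u − 1 turns the whole cost of changing the noise magnitude into a single product, which the hypotheses bound directly.

The original statement allows any δ, so we also settle δ > 1/e. There, ordinary differential privacy always holds, but privacy in distribution can fail. We determine exactly the pairs (ϵ, δ) for which it is guaranteed.

## 1 Introduction

### 1.1 Context and related work

Differential privacy [4, 3] limits what a published statistic reveals about any one individual. It is usually obtained by adding noise whose magnitude is dictated by the worst possible data set. Nissim, Raskhodnikova and Smith [7] showed that the magnitude may depend on the actual data, provided that it varies slowly between neighbors. Bun and Steinke [1] later sharpened the analysis for Laplace noise. Recent work [5, 9] studies other noise distributions, which give pure differential privacy.

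Canard and Olivier [2, Theorem 14] stated sufficient conditions directly on the magnitudes of the Laplace noise, and based their algorithm on these conditions. Their conclusion is privacy *in distribution*, a close relative of probabilistic differential privacy [6]. This theorem is our subject.

The argument in [2] compares the exponents of two Laplace densities and omits their normalizing constants, which differ when the magnitudes differ. The omission matters, since the statement is false for some large δ (Example 5).

### 1.2 Details on our contributions

- We give a complete proof for δ ≤ 1/e that is no longer than the incomplete one (Theorem 3). It uses only the triangle inequality, ln u ≤ u − 1 and the Laplace tail. A few more lines give ordinary (ϵ, δ)-differential privacy for every δ.
- We find the exact range of the claim about privacy in distribution (Proposition 6). Each conclusion of [2, Theorem 14] is therefore proved for every pair (ϵ, δ) for which it is true.

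### 1.3 Organization of the paper

Section 2 fixes the definitions. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 and the appendix concern privacy in distribution for δ > 1/e, and are not used in Section 3.

## 2 Differential Privacy

### 2.1 Neighbors and privacy notions

Data sets are subsets $x$ of a database $\mathcal D^n$ of $n$ individuals. We write $x\sim x'$ when they differ in at most one individual. The privacy proofs use only the symmetry of this relation. Throughout, $\epsilon>0$ and $0<\delta<1$. Mechanisms are real-valued, and $g_x$ denotes the density of $\mathcal A(x)$.

**Definition 1 ([3])** A mechanism $\mathcal A$ is *(ϵ, δ)-differentially private* if, for all $x\sim x'$ and all measurable $S$,
$$\mathbb P(\mathcal A(x)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in S)+\delta .$$

**Definition 2 ([2])** It is *(ϵ, δ)-differentially private in distribution* if each $x$ has a measurable set $E_x$ such that $\mathbb P(\mathcal A(x)\notin E_x)\le\delta$, and $g_x\le e^\epsilon g_{x'}$ on $E_x$ for every $x'\sim x$.

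The second property implies the first, pair by pair:
$$\mathbb P(\mathcal A(x)\in S)\le\int_{S\cap E_x}g_x+\delta\le e^\epsilon\,\mathbb P(\mathcal A(x')\in S)+\delta. \tag{1}$$

### 2.2 Notations for the Laplace mechanism

Let $f$ be a real-valued query, and let $Z$ have density $\frac12e^{-|z|}$. Given numbers $\lambda_x>0$, we consider
$$\mathcal A(x)=f(x)+\frac{Z}{\lambda_x},\qquad g_x(y)=\frac{\lambda_x}{2}\,e^{-\lambda_x|y-f(x)|}.$$
We put $\Delta_{x,x'}=|f(x)-f(x')|$ and $L=\ln(1/\delta)$, so that $\mathbb P(|Z|>L)=\delta$.

## 3 Instance-based noise and (ϵ, δ)-differential privacy in distribution

### 3.1 Main theorem

The two conditions below are those of [2, Theorem 14]. We clear the denominator in the first, which imposes nothing when $\Delta_{x,x'}=0$.

**Theorem 3** *Suppose that there are numbers $\alpha_x\in[0,1]$ such that, for all $x\sim x'$:*

1. $\lambda_x\Delta_{x,x'}\le\alpha_x\,\epsilon$;
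2. $|1-\lambda_x/\lambda_{x'}|\le(1-\alpha_x)\,\epsilon/L$.

*If $\delta\le1/e$, then $\mathcal A$ is (ϵ, δ)-differentially private in distribution. For every δ, it is (ϵ, δ)-differentially private.*

**Proof for δ ≤ 1/e** Take $E_x=\{y:|y-f(x)|\le L/\lambda_x\}$, which $\mathcal A(x)$ misses with probability δ. Fix $x'\sim x$ and write $\lambda=\lambda_x$, $\mu=\lambda_{x'}$, $\Delta=\Delta_{x,x'}$ and $s=|y-f(x)|$. Let $m=\min(\lambda,\mu)$ and $M=\max(\lambda,\mu)$.

For $y\in E_x$, both $s$ and $1/\mu$ lie in $[0,L/m]$, the latter because $L\ge1$. Hence
$$
\begin{aligned}
\ln\frac{g_x(y)}{g_{x'}(y)}
&\le \mu\Delta+(\mu-\lambda)s+\ln\frac\lambda\mu
&&\text{as } |y-f(x')|\le s+\Delta\\
&\le \mu\Delta+(\mu-\lambda)\Big(s-\frac1\mu\Big)
&&\text{as } \ln u\le u-1\\
&\le M\Delta+(M-m)\frac Lm\ \le\ \epsilon .
\end{aligned}
\tag{2}
$$
The last inequality is Condition 1 plus $L$ times Condition 2, taken at whichever of $x,x'$ has parameter $M$. This is privacy in distribution, and (1) gives ordinary privacy. ■

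**Proof for δ > 1/e** Now $L<1$. The first line of (2) still holds, for every real $y$.

If $\mu\ge\lambda$, its right side is at most $\mu\Delta+(\mu-\lambda)L/\lambda\le\epsilon$ on $E_x$, so (1) applies to this pair.

If $\mu<\lambda$, it gives, for every $y$,
$$\ln\frac{L\,g_x(y)}{g_{x'}(y)}\le\lambda\Delta+\ln\frac{L\lambda}{\mu}\le\lambda\Delta+\frac{L\lambda}{\mu}-L\le\epsilon .$$
Thus $g_x\le e^\epsilon g_{x'}+(1-L)g_x$. Integrate over $S$ and use $1-L\le e^{-L}=\delta$. ■

**Remark 4**

- The set $E_x$ does not involve the neighbor $x'$, as Definition 2 requires.
- The numbers $\alpha_x$ cancel. Only the combined inequality $\lambda_x\Delta_{x,x'}+L|1-\lambda_x/\lambda_{x'}|\le\epsilon$ is used.

### 3.2 Comparison with earlier proofs

The triangle inequality and the removal of a tail of mass δ are standard, and appear in both [2] and [1]. The simplification is the second line of (2). It merges the normalizing constant and the change of exponent into one product, whose second factor is a difference of two points of the same interval. We then never need to know which of λ and μ is larger.

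- The method of [7] proves two properties of the noise, one for translations and one for dilations, and chains them through an intermediate distribution. The chain (2) replaces all three steps.
- The argument of [2] chooses a set for each neighbor and spends all of ϵ on the exponents. Adding the omitted term to that estimate gives only $\epsilon+\ln(1+\epsilon/L)$. The direct repair needs a second estimate for $\lambda>\mu$, and then an intersection of the sets over all neighbors. Neither is needed in (2).
- The closest complete argument that we know is that of [1, Theorem 34]. For $\delta<e^{-2}$, it shows that $\mathbb P(e^\tau Z+\sigma\in S)\le e^\epsilon\,\mathbb P(Z\in S)+\delta$ whenever $\epsilon\ge|\sigma|+(e^{|\tau|}-1)L-|\tau|$. This implies the ordinary privacy in Theorem 3 for such δ, and is sharper by the term $-|\tau|$. That proof already treats translation and dilation together. It reaches the exponent $|\sigma|-\tau+\max\{0,(e^\tau-1)L\}$, which must then be compared with ϵ for each sign of τ. The chain (2) removes this comparison, covers more values of δ, and gives privacy in distribution directly.

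## 4 Privacy in distribution for large δ

Values δ > 1/e are of no practical use, but the statement in [2] includes them. We first show that some restriction is unavoidable.

**Example 5** Take $n=2$, $\epsilon=1/10$ and $\delta=e^{-1/20}$, and set
$$f(x)=\frac{|x|-1}{40},\qquad \lambda_x=2^{|x|-1},\qquad \alpha_x=\frac12 .$$
Conditions 1 and 2 read $\lambda_x\Delta_{x,x'}\le1/20$ and $|1-\lambda_x/\lambda_{x'}|\le1$, and both hold. For $x=\{1\}$ we have
$$\ln\frac{g_x(y)}{g_{\{1,2\}}(y)}\ge|y|-\ln2-\frac1{20},\qquad 
\ln\frac{g_x(y)}{g_{\emptyset}(y)}\ge\ln2-\frac{|y|}2-\frac1{80}.$$
The first bound exceeds ϵ when $|y|\ge1$, and the second does when $|y|\le1$. So $E_x$ would have to be empty, and $\mathcal A$ is not (ϵ, δ)-differentially private in distribution.

The next statement, proved in the appendix, gives the exact range.

**Proposition 6** *Let $n\ge2$, and put*
$$t=\frac\epsilon L,\qquad c=\frac{\ln(1+t)}t,\qquad a=(1+t)(c-L),\qquad b=c+L .$$
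*Every mechanism satisfying Conditions 1 and 2 is (ϵ, δ)-differentially private in distribution if and only if*
$$e^{-a}-e^{-b}\ge1-\delta. \tag{3}$$

When $\delta\le1/e$ we have $c<1\le L$. Then $a<0$ and $b>L$, so (3) holds, in agreement with Theorem 3.

## 5 Appendix

We describe a neighbor by its inverse scale and its rescaled shift. Such coordinates are a classical way of making a log-likelihood concave (see [8]).

**Proof of Proposition 6** Inequality (3) is equivalent to
$$\mathbb P(a\le|Z|\le b)\ge1-\delta. \tag{4}$$
Indeed, the left sides agree if $0\le a\le b$. If $a<0$, both inequalities hold, because $b>L$. If $a>b$, both fail.

*Sufficiency.* With the notations of (2), put $r=\mu/\lambda$, $d=\mu\Delta$ and $z=\lambda s$. The first line of (2) reads
$$\ln\frac{g_x(y)}{g_{x'}(y)}\le F(r,d):=d+(r-1)z-\ln r,$$
with equality when $\Delta=0$. We have $d\ge0$, and the hypotheses at $x'$ and at $x$ give respectively
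$$d+L(r-1)\le\epsilon,\qquad d+L(1-r)\le\epsilon r .$$
So $(r,d)$ lies in the triangle with vertices $(1,\epsilon)$, $(1+t,0)$ and $(\frac1{1+t},0)$. The function $F$ is convex, and its values at these vertices are
$$\epsilon,\qquad t(z-c),\qquad t\Big(c-\frac z{1+t}\Big).$$
Since $\epsilon=tL$, the second value is at most ϵ exactly when $z\le b$, and the third exactly when $z\ge a$. Hence $g_x\le e^\epsilon g_{x'}$ for every $x'\sim x$ on
$$E_x=\{y: a\le\lambda_x|y-f(x)|\le b\}.$$
By (4), $\mathcal A(x)$ misses this set with probability at most δ.

*Necessity.* Take $f=0$, $\alpha_x=0$ and $\lambda_x=(1+t)^{|x|}$, which satisfy both conditions. A one-element set $x$ has a neighbor at each of the last two vertices, and for these neighbors the logarithm of the density ratio equals $F$. Any set allowed by Definition 2 is therefore contained in the set $E_x$ above, which forces (4). ■
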